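\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\absent}{\mathbb{U}^{\text{abs}}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\enc}{\mathsf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Optimal Pliable-Index-Coding Rates for up to Four Absent Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers pliable index coding, where a single broadcast must let every receiver recover one message outside its side information. Ong, Vellambi, Kliewer, and Sadeghi found the optimal broadcast rate of all problems with at most four absent receivers, using a decoding-chain algorithm and a lengthy case analysis. We give a short, self-contained proof of their theorem, for every finite field and for linear and non-linear codes alike. It applies the pigeonhole principle to message vectors that share a codeword. The same argument recovers their rates for two nested classes of problems and their nested-chain lower bound.
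\end{abstract}

\section{Introduction}

In index coding~\cite{baryossef}, a sender with $m$ messages broadcasts over a noiseless channel to receivers that each know some messages and request another. In pliable index coding~\cite{brahma}, a receiver makes no specific request, and any one new message will do. The least codelength, measured in messages, that satisfies all receivers is called the optimal broadcast rate.

Liu and Tuninetti~\cite{liu} determined this rate for several symmetric classes of problems. Ong, Vellambi, and Kliewer~\cite{ovk} approached asymmetric problems through the \textit{absent} receivers, that is, the side-information sets that do not occur. Ong, Vellambi, Kliewer, and Sadeghi~\cite{ovks} then solved every problem with at most four absent receivers. With one to four absent receivers, the rate is $m-2$ if they include one of two explicit patterns, and is $m-1$ otherwise. This classification is the subject of this paper.

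The converse in~\cite{ovks} has several layers. For each choice of messages to be decoded, an algorithm builds a decoding chain, skipping messages when it cannot proceed. The chain yields an acyclic subgraph, to which an index-coding bound~\cite{neely} applies. A look-ahead rule limits the number of skips. Finally, the arrangements of four absent receivers are divided into more than a dozen cases, some of which call on theorems of~\cite{ovk}. The journal version~\cite{journal} builds on the same algorithm and graph bound. Sowjanya and Krishnan~\cite{sowjanya} gave new proofs of the converses in~\cite{ovk}, but their bound is no stronger than that of~\cite{ovk}, which can already be loose with three absent receivers.

We replace all of these layers by one lemma. Take two distinct message vectors with the same codeword, and call the set of positions where they coincide an \textit{agreement set}. Every intersection of agreement sets is an absent receiver, and for a code of length at most $m-2$, the agreement sets cover all messages. With only four absent receivers available, there can then be just two or three maximal agreement sets. These two possibilities are exactly the two patterns in the theorem.

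The ingredients have precedents. Pairs of message vectors that a receiver cannot distinguish underlie the confusion graph of index coding~\cite{baryossef,alon}, and our pigeonhole step is a counting form of the argument behind the acyclic-subgraph bound~\cite{baryossef}. Agreement sets are standard in the theory of functional dependencies~\cite{beeri}, and intersection-closed families appear in the closure-operator approach to network coding~\cite{gadouleau}. Closest to our lemma is the look-ahead rule~\cite[Thm.~2]{ovks}, which examines what a present intersection of absent receivers decodes. The codes we use are those of~\cite{ovk,ovks}. Our contribution is the converse argument, which reads the pattern off the maximal agreement sets of a code instead of examining each arrangement of absent receivers.

Section~\ref{sec:formulation} defines the problem, and Section~\ref{sec:example} shows the idea on an example. Section~\ref{sec:bounds} proves one lemma for lower bounds and one for upper bounds. The classification follows in Section~\ref{sec:four}. The rest of Section~\ref{sec:applications} derives the other rate results of~\cite{ovks} and is not needed for the classification.

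\section{Problem Formulation}\label{sec:formulation}

We follow the model and terminology of~\cite{ovks}. Write $[a:b]=\{a,\dotsc,b\}$ and $x_S=(x_i:i\in S)$. The sender holds a message vector $x\in\Fq^m$. For $H\subsetneq[1:m]$, receiver~$H$ is the receiver that knows $x_H$. A problem is specified by $m$ and a family $\mathbb{U}$ of \textit{present} receivers. The remaining proper subsets of $[1:m]$ are the \textit{absent} receivers, and they form the family $\absent$.

A code of length $\ell$ has an encoder $\enc:\Fq^m\to\Fq^\ell$ and, for each $H\in\mathbb{U}$, an index $D(H)\in[1:m]\setminus H$ and a decoder $\mathsf{G}_H$ such that
\begin{equation}
\mathsf{G}_H(\enc(x),x_H)=x_{D(H)}\quad\text{for all }x\in\Fq^m. \label{eq:decode}
\end{equation}
No linearity is assumed. The optimal broadcast rate $\beta_q$ is the least length of a code over $\Fq$, and $\beta:=\inf_q\beta_q$. We allow $\ell=0$, which is possible only when no receiver is present.

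\begin{definition}[\cite{ovk,ovks}]\label{def:nested}
Let $P_0,P_1,\dotsc,P_L$ partition $[1:m]$, where $L\geq1$ and only $P_0$ may be empty.\footnote{The range of $L$ printed in~\cite{ovks} omits $L=m$, but this value must be included for the classification to hold. For instance, if $m=3$ and $\absent=\{\emptyset,\{1\},\{2\},\{3\}\}$, then $x_1+x_2+x_3$ is a code of length $m-2$.} For $Q\subsetneq[1:L]$, put
\begin{equation}
\textstyle H_Q:=P_0\cup\bigcup_{i\in Q}P_i.
\end{equation}
For $T\in[0:L-1]$, the family $\{H_Q:|Q|\leq T\}$ is called \textit{$T$-truncated $L$-nested}. When $T=L-1$, it is also called \textit{perfect $L$-nested}.
\end{definition}

The two patterns in the classification are the perfect 2-nested and the 1-truncated 3-nested families. They have the common form
\begin{equation}
\{P_0,\;P_0\cup P_1,\;\dotsc,\;P_0\cup P_k\},\qquad k\in\{2,3\}. \label{eq:pattern}
\end{equation}

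\section{A Motivating Example}\label{sec:example}

Let $m=6$, and let the absent receivers be $\{3\}$, $\{1,2,3,4\}$, and $\{3,4,5,6\}$. The bounds of~\cite{ovk} give only $\beta_q\geq4$ here, and this problem motivated the look-ahead rule of~\cite{ovks}, which gives $\beta_q\geq5$.

To see the latter bound directly, suppose that a code has length at most four. The pair $(\enc(x),x_1)$ takes at most $q^5$ values, so two distinct message vectors share both their codeword and their first entry. A receiver that knows exactly the positions where they agree can decode nothing new, and must be absent. Hence they agree exactly on $\{1,2,3,4\}$. Using the sixth entry in place of the first, we find two vectors with a common codeword that agree exactly on $\{3,4,5,6\}$.

Now consider receiver $\{3,4\}$, which is present. The first pair prevents it from decoding message 5 or 6, and the second prevents it from decoding message 1 or 2. So no such code exists.

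\section{Lower and Upper Bounds}\label{sec:bounds}

\subsection{A lower bound using agreement sets}

\begin{definition}
An \textit{agreement set} of a code is a set $\{i:x_i=y_i\}$, where $x,y\in\Fq^m$ are distinct and $\enc(x)=\enc(y)$.
\end{definition}

Since $x\neq y$, an agreement set is a proper subset of $[1:m]$.

\begin{lemma}\label{lem:agree}
For any code of length $\ell$:
\begin{enumerate}
\item[(a)] Every intersection of one or more agreement sets is an absent receiver.
\item[(b)] Every $S\subseteq[1:m]$ with $|S|<m-\ell$ is contained in an agreement set.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Suppose that such an intersection $H$ is present. As $D(H)\notin H$, one of the intersected agreement sets omits $D(H)$. Its two vectors satisfy $(\enc(x),x_H)=(\enc(y),y_H)$ and $x_{D(H)}\neq y_{D(H)}$, contradicting~\eqref{eq:decode}.

(b) The map $x\mapsto(\enc(x),x_S)$ takes at most $q^{\ell+|S|}<q^m$ values, so two distinct vectors have the same image.
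\end{IEEEproof}

\subsection{An upper bound for nested absent receivers}

For completeness, we verify the codes of~\cite{ovk,ovks} in a single statement. The classification uses only the case $T\geq L-2$.

\begin{lemma}\label{lem:code}
Suppose that $\absent$ contains a $T$-truncated $L$-nested family, and that $T\geq L-2$ or $q\geq L$. Then $\beta_q\leq m-T-1$.
\end{lemma}

\begin{IEEEproof}
Let $r=L-T-1$, and pick $p_i\in P_i$ for each $i\in[1:L]$. Send $x_{P_0}$, together with $x_j-x_{p_i}$ for all $i\in[1:L]$ and $j\in P_i\setminus\{p_i\}$. Also send $r$ linear combinations of $x_{p_1},\dotsc,x_{p_L}$ whose coefficient matrix has every $r$ columns independent. For $r=0$ nothing is sent, for $r=1$ we use the sum, and for $r\geq2$ we use a Vandermonde matrix on $L$ distinct field elements. The total length is $m-L+r=m-T-1$.

Let $H$ be present. If it lacks a message in $P_0$, it receives that message uncoded. If it knows some but not all of a part $P_i$, $i\geq1$, the differences give it the rest of $P_i$. Otherwise $H=H_Q$ for some $Q\subsetneq[1:L]$, and $|Q|>T$ because $H$ is present. It then lacks between one and $r$ of the $x_{p_i}$, and solves for them from the $r$ combinations.
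\end{IEEEproof}

\section{Applications of the Bounds}\label{sec:applications}

\subsection{Optimal rates for up to four absent receivers}\label{sec:four}

If no receiver is absent, Lemma~\ref{lem:agree} with $S=\emptyset$ shows that uncoded transmission is optimal, so $\beta_q=m$. The following statement combines Corollary~1 and Theorems~5 and~6 of~\cite{ovks}.

\begin{theorem}\label{thm:main}
If $1\leq|\absent|\leq4$, then for every field size $q$,
\begin{equation*}
\beta_q=
\begin{cases}
m-2, & \text{if $\absent$ contains a perfect 2-nested}\\
     & \text{or a 1-truncated 3-nested family},\\
m-1, & \text{otherwise}.
\end{cases}
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Any single absent receiver is a perfect 1-nested family. So Lemma~\ref{lem:code}, with $(L,T)=(1,0)$, $(2,1)$, or $(3,1)$, achieves the stated rates.

For the converse, take a code of length $\ell\leq m-2$. It suffices to show that $\absent$ contains a family~\eqref{eq:pattern} and that $\ell=m-2$. Let $M_1,\dotsc,M_k$ be the agreement sets that are maximal under inclusion. By Lemma~\ref{lem:agree}(b), they cover $[1:m]$, so $k\geq2$. By Lemma~\ref{lem:agree}(a), they are absent, and so are their pairwise intersections. By maximality, none of these intersections is among $M_1,\dotsc,M_k$. Since $|\absent|\leq4$, either $k=2$, or $k=3$ and all three pairwise intersections equal the one remaining absent receiver.

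Either way, the pairwise intersections equal a single set $P_0$. This set and the non-empty sets $P_i:=M_i\setminus P_0$ partition $[1:m]$, so the absent receivers $P_0,M_1,\dotsc,M_k$ form a family~\eqref{eq:pattern}. Finally, take $a\in P_1$ and $b\in P_2$. No $M_i$ contains $\{a,b\}$, so Lemma~\ref{lem:agree}(b) gives $\ell\geq m-2$.
\end{IEEEproof}

\subsection{Optimal rates for truncated nested absent receivers}

The next result is~\cite[Thm.~4]{ovks}, with an explicit field size.

\begin{theorem}
If $\absent$ is $T$-truncated $L$-nested, then $\beta_q\geq m-T-1$ for every $q$, with equality if $T\geq L-2$ or $q\geq L$. In particular, $\beta=m-T-1$.
\end{theorem}

\begin{IEEEproof}
Choose one message from each of $P_1,\dotsc,P_{T+1}$. No absent receiver contains them all, so Lemma~\ref{lem:agree} gives $\ell\geq m-T-1$ for every code. Lemma~\ref{lem:code} gives the upper bound.
\end{IEEEproof}

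\subsection{Optimal rates for slightly imperfect nesting}

We first show that perfect nesting is the only way to save $L$ transmissions with as few as $2^L-1$ absent receivers.

\begin{theorem}\label{thm:count}
Let $L\geq1$. If $\beta_q\leq m-L$, then $|\absent|\geq2^L-1$, with equality only if $\absent$ is perfect $L$-nested.
\end{theorem}

The proof is in the Appendix. A parity argument now gives~\cite[Thm.~3]{ovks}. We make the assumption $L\geq2$ explicit, since for $L=1$ the rate is $m-1$ by Theorem~\ref{thm:main}.

\begin{corollary}
Let $L\geq2$, and let $\absent$ be obtained from a perfect $L$-nested family by replacing one member $H_Q$ with some $H'\subsetneq H_Q$. Then $\beta_q=m-L+1$ for every $q$.
\end{corollary}

\begin{IEEEproof}
Suppose that $\beta_q\leq m-L$. By Theorem~\ref{thm:count}, $\absent$ still has $2^L-1$ distinct members and is perfect $L$-nested for some partition. In any perfect $L$-nested family, each message lies in $2^L-1$ or $2^{L-1}-1$ members, and both numbers are odd. But the replacement lowers this count by one for a message in $H_Q\setminus H'$, a contradiction.

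For achievability, the code of Lemma~\ref{lem:code} for the original family has length $m-L$ and satisfies every present receiver other than $H_Q$. Append one uncoded message outside $H_Q$.
\end{IEEEproof}

\subsection{The nested-chain lower bound}

Lastly, Lemma~\ref{lem:agree} gives the rate bound of~\cite[Thm.~1]{ovks}.

\begin{theorem}\label{thm:chain}
Let $L\geq1$. Suppose that for every chain $H_1\subsetneq\dotsb\subsetneq H_L$ of absent receivers, there are $k\in[1:L-1]$ and $a\notin H_k$ such that no chain of $L-k$ absent receivers has all its members containing $H_k\cup\{a\}$. Then $\beta_q\geq m-L+1$ for every $q$.
\end{theorem}

The proof is in the Appendix.

\begin{remark}
In~\cite{ovks}, this result is stated as $L^*\leq L-1$, where $L^*$ is the least number of messages skipped by their algorithm under the worst decoding choice $D$. Our proof also gives that form. For this $D$, consider the sets $C\subsetneq[1:m]$ that contain $D(B)$ for every present $B\subseteq C$. These are the sets at which the algorithm is forced to skip. They are absent and closed under intersection. If $S$ lies in none of them, every forced skip can be taken from $S$, and so $|S|\geq L^*$. These sets therefore have both properties in Lemma~\ref{lem:agree}, with $L^*$ in place of $m-\ell$, and our converses use nothing else about agreement sets.
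\end{remark}

\begin{thebibliography}{11}

\bibitem{baryossef}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1479--1494, 2011.

\bibitem{brahma}
S.~Brahma and C.~Fragouli, ``Pliable index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~11, pp.~6192--6203, 2015.

\bibitem{liu}
T.~Liu and D.~Tuninetti, ``Tight information theoretic converse results for some pliable index coding problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, pp.~2642--2657, 2020.

\bibitem{ovk}
L.~Ong, B.~N. Vellambi, and J.~Kliewer, ``Optimal-rate characterisation for pliable index coding using absent receivers,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019, pp.~522--526, arXiv:1909.11847.

\bibitem{ovks}
L.~Ong, B.~N. Vellambi, J.~Kliewer, and P.~Sadeghi, ``Improved lower bounds for pliable index coding using absent receivers,'' in \emph{Proc. Int. Zurich Seminar Inf. Commun.}, 2020, pp.~26--30, arXiv:1909.11850.

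\bibitem{neely}
M.~J. Neely, A.~S. Tehrani, and Z.~Zhang, ``Dynamic index coding for wireless broadcast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7525--7540, 2013.

\bibitem{journal}
L.~Ong, B.~N. Vellambi, P.~Sadeghi, and J.~Kliewer, ``Performance bounds on pliable index coding using absent receivers,'' \emph{IEEE Trans. Inf. Theory}, doi:10.1109/TIT.2025.3632399, arXiv:2512.06312.

\bibitem{sowjanya}
Tulasi Sowjanya B. and P.~Krishnan, ``A hypergraph based lower bound on pliable index coding based on nested side-information sets,'' 2025, arXiv:2511.01539.

\bibitem{alon}
N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein, ``Broadcasting with side information,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2008, arXiv:0806.3246.

\bibitem{beeri}
C.~Beeri, M.~Dowd, R.~Fagin, and R.~Statman, ``On the structure of Armstrong relations for functional dependencies,'' \emph{J. ACM}, vol.~31, no.~1, pp.~30--46, 1984.

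\bibitem{gadouleau}
M.~Gadouleau, ``Closure solvability for network coding and secret sharing,'' 2012, arXiv:1209.6558.

\end{thebibliography}

\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{thm:count}]
Take a code of length $\ell\leq m-L$. Let $S$ be minimal among the sets that lie in no agreement set; $[1:m]$ is one such set. Relabel the messages so that $S=[1:s]$. Lemma~\ref{lem:agree}(b) gives $s\geq L$. By minimality, for each $i\in S$ there is an agreement set $A_i$ with $A_i\cap S=S\setminus\{i\}$. For $Q\subsetneq S$, the set
\begin{equation*}
\textstyle F_Q:=\bigcap_{i\in S\setminus Q}A_i
\end{equation*}
is absent by Lemma~\ref{lem:agree}(a). These sets are distinct because $F_Q\cap S=Q$. Hence $|\absent|\geq2^s-1\geq2^L-1$.

Suppose that $|\absent|=2^L-1$. Then $s=L$, and the $F_Q$ are all the absent receivers. In particular, every agreement set lies in some $A_i$. Put $P_i:=[1:m]\setminus A_i$, so that $i\in P_i$. If $a\in P_i\cap P_j$ with $i\neq j$, then $(S\setminus\{i,j\})\cup\{a\}$ has fewer than $L$ elements and meets each of $P_1,\dotsc,P_L$. It therefore lies in no agreement set, contradicting Lemma~\ref{lem:agree}(b). So $P_1,\dotsc,P_L$ are disjoint. Letting $P_0$ consist of the remaining messages, we have $F_Q=H_Q$ for all $Q\subsetneq[1:L]$.
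\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:chain}]
Suppose that a code has length $\ell\leq m-L$. For $k=1,\dotsc,L$ in turn, let $H_k$ be the intersection of all agreement sets containing $\{a_1,\dotsc,a_{k-1}\}$, and then pick any $a_k\notin H_k$. By Lemma~\ref{lem:agree}, such agreement sets exist and $H_k$ is absent. Also $H_k\cup\{a_k\}\subseteq H_{k+1}$ for $k<L$, so $H_1\subsetneq\dotsb\subsetneq H_L$.

Given any $k\in[1:L-1]$ and $a\notin H_k$, keep $a_1,\dotsc,a_{k-1}$ and repeat the construction with $a_k=a$. Its last $L-k$ sets form a chain of absent receivers containing $H_k\cup\{a\}$. Thus the original chain violates the hypothesis.
\end{IEEEproof}

\end{document}
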